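# Inductive Inference with a Bounded Number of Overgeneralizations from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner overgeneralizes when it guesses a proper superset of the language being presented. Kapur and Bilardi characterized the indexed families that can be learned from positive data with no overgeneralization, by learners that are (a) consistent and responsive, (b) responsive, (c) consistent, or (d) otherwise unconstrained. We characterize, for all four types and every $k$, the families that can be learned with at most $k$ overgeneralizations. In particular, a learnable family can be learned with at most $k$ overgeneralizations if and only if it is the union of $k+1$ conservatively learnable families. The three classes separated by Kapur and Bilardi turn out to be the first terms of a strictly increasing infinite chain, which does not exhaust the learnable families. If finite languages may be added to the possible guesses, the chain collapses: one overgeneralization then suffices for every learnable indexed family.

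## 1 Introduction

In the model of *identification in the limit* of Gold (1967), a machine reads the strings of an unknown language, in any order and with any repetitions, and conjectures languages as it goes. It succeeds if its conjectures settle on the right one. A conjecture that omits part of the target is sooner or later contradicted by the data. A conjecture that properly contains the target, an *overgeneralization*, is never contradicted, and the machine has to give it up on other grounds.

Angluin (1980) showed that an indexed family of recursive languages is learnable exactly when finite *tell-tale* subsets of its languages can be enumerated. She also showed that some learnable families have no *conservative* learner, one that keeps each guess until the data contradict it. Kapur & Bilardi (1989, 1995) characterized conservative learning, which has the same power as learning without overgeneralization. The tell-tale subsets must then be computed outright, for at least one index of each language. They also treated the additional constraints of consistency and responsiveness, and found that the four combinations yield three distinct classes.

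Later work varied the setting of these results. Lange & Zeugmann (1993) and Zeugmann, Lange & Kapur (1995) studied and characterized conservative learning when the learner may choose its space of hypotheses. De Jongh & Kanazawa (1996) passed to families of recursively enumerable languages, which we do not consider. Kötzing & Palenta (2016) and Berger et al. (2020) compared conservativeness with many other constraints. Carlucci, Jain, Kinber & Stephan (2006) asked whether a learner must *return* to an overgeneralization that it has abandoned. Here we ask *how many* overgeneralizations a family requires. To our knowledge, only the answer zero has been characterized before.

In Section 3 we characterize the families that require at most $k$. The finite set attached to a language need no longer be a tell-tale subset. Instead, each target may contain the sets attached to at most $k$ of its proper supersets. The case $k=0$ is Theorem 6 of Kapur & Bilardi (1989).

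In Section 4 we prove our main result: the number of overgeneralizations required by a learnable family is exactly one less than the number of conservatively learnable families needed to cover it. The closest precedent is due to Charikar, Pabbaraju & Tewari (2025). They showed, with no computability requirement, that a family is identifiable with lists of $k$ guesses if and only if it is a union of $k$ identifiable families. Such decompositions can fail for other criteria (Mehrotra, Saberi, Velegkas & Yi, 2026). Ours concerns a single computable learner that makes one guess at a time. Teams of conservative learners were studied by Meyer (1997) in connection with probabilistic learning.

In Section 5 we obtain the characterizations for responsive learners, with and without consistency. In Section 6 we determine all inclusions among the resulting classes. The separations hold however the families are reindexed. In Section 7 we show that they depend on the guesses being taken from the family itself.

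## 2 Background

Let $w_1,w_2,\ldots$ be the strings over a finite alphabet $\Sigma$, ordered by length and then lexicographically, and let $W_n=\{w_1,\ldots,w_n\}$. An *indexed family* is a sequence $H=L_1,L_2,\ldots$ of non-empty languages, repetitions allowed, such that $x\in L_j$ is decidable from $x$ and $j$. We fix such an $H$ as the space of guesses, and a non-empty subfamily $F$ of $H$ as the family of targets. The setting of Kapur and Bilardi is $F=H$. Allowing $F\subseteq H$ covers larger spaces of guesses at no extra cost.

A *presentation* of $L$ is an infinite sequence $s_1,s_2,\ldots$ whose set of terms is $L$. We write $S_n=\{s_1,\ldots,s_n\}$. An index $j$ is *refuted* at stage $n$ if $S_n\not\subseteq L_j$. A refuted index stays refuted, and $j$ is never refuted exactly when $L\subseteq L_j$.

At stage $n$ a *guessing algorithm* reads $s_n$ and outputs $g_n$, which is either an index, its *guess*, or $0$ for no guess. It is a *learner* for $F$ if, on every presentation of every $L\in F$, there is an $n$ such that $g_n$ is an index of $L$ and all later outputs are $g_n$ or $0$. The family $F$ is *learnable* if it has a learner. All requirements on an algorithm, including that each stage terminate, concern only presentations of members of $F$.

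A learner is *consistent* if no guess is refuted at the stage at which it is made, and *responsive* if it never outputs $0$. It is *conservative* if $g_{n+1}=g_n$ whenever $g_n$ is an index that is unrefuted at stage $n+1$. Following the order used by Kapur and Bilardi, we say that a learner has *type (a)* if it is consistent and responsive, *type (b)* if it is responsive, and *type (c)* if it is consistent. Every learner has *type (d)*.

**Definition 1.** The *overgeneralizations* of a learner on a presentation of $L$ are the guessed languages that properly contain $L$. (We count languages, not the stages at which they are guessed.) The learner is *$k$-bounded* if it makes at most $k$ overgeneralizations on each presentation of a member of $F$. It is *$k$-conservative* if, at each stage $n$, at most $k$ of the previously guessed indices other than $g_n$ are unrefuted.

Thus $0$-conservative means conservative. Every $k$-conservative learner is $k$-bounded. Indeed, at the stage $n$ in the definition of a learner, each overgeneralization has already been guessed, under an index that is unrefuted and different from $g_n$.

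A finite set $T\subseteq L_j$ is a *tell-tale* subset of $L_j$ if no $L\in F$ satisfies $T\subseteq L\subsetneq L_j$. We shall use the following theorem.

**Theorem 1.** (Angluin (1980)) Let $F=H$. Then $F$ is learnable if and only if some procedure, given any index $j$, recursively enumerates a tell-tale subset of $L_j$.

## 3 Consistent $k$-Conservative Learning

We first separate the task of finding candidates for the target from the task of choosing among them.

**Definition 2.** A *proposer* for $F$ is a procedure that reads a presentation and, at each stage, appends finitely many indices (possibly none) to a sequence $p_1,p_2,\ldots$ of *proposals*. On every presentation of an $L\in F$, it must propose an index of $L$. It is *$k$-bounded* if, on each such presentation, at most $k$ distinct proposed languages properly contain $L$. It has type (a) if at every stage some proposal made so far is unrefuted, and type (b) if it makes a proposal at the first stage. Every proposer has types (c) and (d).

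The guesses of a $k$-bounded learner form a $k$-bounded proposer of the same type. A proposer, however, need not converge. In the next proposition we allow $k=\infty$, meaning that there is no bound.

**Proposition 1.** Suppose that $F$ has a $k$-bounded proposer of a given type, and that $F$ is learnable or $k=0$. Then $F$ has a $k$-conservative learner of that type, all of whose guesses are proposals.

**Proof.** Call a position $r$ *eligible* at stage $n$ if $p_r$ has been proposed, $p_r$ is unrefuted, and $L_{p_r}$ differs on $W_n\cup S_n$ from every $L_{p_q}$ with $q<r$. Let $L\in F$ be the target, and let $z$ be the first position with $L_{p_z}=L$. We have three facts.

(i) An eligible position is the first position at which its language is proposed.

(ii) The position $z$ is eligible at all sufficiently large stages.

(iii) If some proposal made so far is unrefuted, then the least position of such a proposal is eligible. (Its language contains $S_n$ and the earlier ones do not.)

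The new learner keeps a set $Q$ of at most $k+1$ positions, initially empty. If $k>0$, it also runs a fixed learner $M$ for $F$. Stage $n$ is as follows.

1. Run stage $n$ of the proposer. Delete from $Q$ the positions whose proposals are refuted.
2. While $|Q|\le k$ and some eligible position is outside $Q$, insert the least such position.
3. If $Q$ is empty, output $p_1$ for type (b), and $0$ for the other types.
4. If $Q$ is not empty, output $p_r$ for the least $r\in Q$ such that $L_{p_r}$ agrees on $W_n$ with the language most recently guessed by $M$. If $k=0$, or $M$ has not yet guessed, or there is no such $r$, use $r=\min Q$.

By (iii), $Q$ is empty after step 2 only if all proposals are refuted. For type (a) this never happens. Guesses made in step 4 are unrefuted, so the algorithm has the required type.

A guess made in step 3 is already refuted, and a position leaves $Q$ only when its proposal is refuted. Hence every unrefuted earlier guess is $p_r$ for some $r\in Q$. If $Q$ is not empty, the current guess is one of these at most $k+1$ indices. So the algorithm is $k$-conservative.

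We claim that $z$ enters $Q$. For $k=\infty$ this follows from (ii). Let $k$ be finite, and suppose that $z$ never enters. By (ii), from some stage on only positions smaller than $z$ are inserted. No position is inserted twice, so $Q$ is eventually constant. Its final value has $k+1$ elements, since otherwise $z$ would be inserted. The corresponding proposals are never refuted, so their languages contain $L$. By (i), these languages differ from each other and from $L$. This contradicts the bound on the proposer.

Once inserted, $z$ remains in $Q$. If $k=0$, the output is $p_z$ from then on. If $k>0$, the language most recently guessed by $M$ is eventually always $L$, and for large $n$ each $L_{p_r}$ with $r<z$ differs from $L$ on $W_n$. Again the output is eventually always $p_z$. □

In particular, a family with a $k$-bounded learner of any type has a $k$-conservative learner of the same type. We now define the object that replaces the tell-tale subsets.

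**Definition 3.** An *enumerator* for $F$ is a recursively enumerable set $E$ of pairs $(T,j)$, where $T$ is an explicitly listed finite subset of $L_j$, such that each member of $F$ equals $L_j$ for some $(T,j)\in E$. For $L\in F$, let
$$E[L]=\{L_j : (T,j)\in E \text{ for some } T \text{ with } T\subseteq L\subsetneq L_j\}.$$
We call $E$ a *$k$-enumerator* if $E[L]$ contains at most $k$ languages for every $L\in F$.

In a $0$-enumerator each $T$ is a tell-tale subset of its $L_j$. This is the full-range tell-tale set enumerator of Kapur and Bilardi, written as a set of pairs.

We say that $E$ *offers* $j$ at stage $n$ if a pair $(T,j)$ with $T\subseteq S_n\subseteq L_j$ appears in the first $n$ steps of the enumeration of $E$.

**Proposition 2.** Let $E$ be an enumerator for $F$. On a presentation of $L\in F$, some index of $L$ is offered at all sufficiently large stages, and every offered proper superset of $L$ belongs to $E[L]$. Thus, if $E$ is a $k$-enumerator, proposing all offered indices gives a $k$-bounded proposer.

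**Proof.** A pair $(T,j)\in E$ with $L_j=L$ eventually appears, and eventually $T\subseteq S_n$. The second assertion holds because $S_n\subseteq L$. □

The converse needs care. A $k$-bounded learner may make different overgeneralizations on different presentations of $L$, and $E[L]$ must not collect them all. We therefore observe the learner only on ordered presentations, a standard device (see Zeugmann & Lange (1995)). For non-empty $L$, let $\pi(L)$ be the presentation whose $m$th term is $w_m$ if $w_m\in L$, and the first string of $L$ otherwise. The sequence $\pi(L_j)$ is computable from $j$.

**Proposition 3.** Let $\emptyset\ne L\subseteq L'$, and let $\sigma$ be a finite sequence. Every initial segment of $\sigma\pi(L')$ whose terms lie in $L$ is an initial segment of $\sigma\pi(L)$.

**Proof.** We may assume that the segment includes exactly $n\ge1$ terms of $\pi(L')$. The first of these is the first string of $L'$. It lies in $L$, so it is also the first string of $L$. Let $m\le n$. If $w_m\in L'$, then $w_m$ occurs in the segment and lies in $L$. If $w_m\notin L'$, then $w_m\notin L$. In both cases $\pi(L)$ and $\pi(L')$ have the same $m$th term. □

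For a finite set $S$, let $F_S=\{L\in F: S\subseteq L\}$.

**Proposition 4.** Let $M$ be a learner for $F$. From a finite sequence $\sigma$ with set of terms $S$, one can compute a program for an enumerator $E_\sigma$ for $F_S$ with the following properties.

(i) For $L\in F_S$, every member of $E_\sigma[L]$ is guessed by $M$ on the presentation $\sigma\pi(L)$.

(ii) If $\sigma$ is not empty and $M$ ends it with a guess $j$ such that $S\subseteq L_j$, then $(S,j)\in E_\sigma$.

**Proof.** Dovetail the runs of $M$ on $\sigma\pi(L_j)$ for all $j$ with $S\subseteq L_j$. Whenever the run for $j$ outputs $j$ itself, enumerate $(T,j)$, where $T$ is the set of strings read so far in that run. Then $T\subseteq L_j$, and (ii) holds.

If $L\in F_S$, then $M$ outputs some index $j$ of $L$ on $\sigma\pi(L)=\sigma\pi(L_j)$. So $E_\sigma$ is an enumerator for $F_S$. Finally, let $(T,j)\in E_\sigma$ and $T\subseteq L\subsetneq L_j$. By Proposition 3, the input segment that produced this pair is an initial segment of $\sigma\pi(L)$. This proves (i). □

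We can now state the first characterization.

**Theorem 2.** For every integer $k\ge0$, the following are equivalent.

(1) $F$ has a $k$-bounded learner.

(2) $F$ has a consistent $k$-conservative learner.

(3) $F$ is learnable and has a $k$-enumerator.

For $k=0$, learnability may be omitted from (3).

**Proof.** Proposition 4 with $\sigma$ empty shows that (1) implies (3). Propositions 2 and 1 show that (3) implies (2), without using learnability when $k=0$. We saw in Section 2 that (2) implies (1). □

Learnability cannot be omitted when $k\ge1$. The family consisting of $\Sigma^*$ and all non-empty finite languages is not learnable, since $\Sigma^*$ has no tell-tale subset. With its natural indexing it has a $1$-enumerator, which attaches $\emptyset$ to $\Sigma^*$ and each finite language to itself.

The same propositions apply when the bound depends on the target.

**Corollary 1.** (1) For every learner $M$ for $F$ there is a consistent learner whose overgeneralizations, on all presentations of any $L\in F$ taken together, are among those that $M$ makes on $\pi(L)$.

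(2) Let $F=H$ be learnable and indexed without repetitions. Let $\beta$ be any computable, nondecreasing, unbounded function with nonnegative integer values. Then $F$ has a learner that makes at most $\beta(z)$ overgeneralizations on $L_z$, for every $z$.

**Proof.** By Propositions 2 and 1 with $k=\infty$, an enumerator $E$ for a learnable family yields a consistent learner whose overgeneralizations on $L$ lie in $E[L]$. For (1), take the enumerator of Proposition 4 with $\sigma$ empty.

For (2), given $j$, compute the finitely many $z\ne j$ with $\beta(z)<j$. For each of them find the first string on which $L_z$ and $L_j$ differ, and put it in $T_j$ if it belongs to $L_j$. Let $E=\{(T_j,j):j\ge1\}$. If $T_j\subseteq L_z\subsetneq L_j$, then $j\le\beta(z)$. So $E[L_z]$ has at most $\beta(z)$ members. □

## 4 Unions of Conservatively Learnable Families

We next show that learning with $k$ overgeneralizations reduces to learning with none. The subfamilies in this section may overlap or be empty.

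**Proposition 5.** If $F$ has a $k$-conservative learner, then $F$ is a union of subfamilies $F^0,\ldots,F^k$, each of which has a $0$-enumerator.

**Proof.** Let $M$ be the learner. In any run of $M$, we color the guesses as they occur. When an index is guessed for the first time, give it the least nonnegative integer that is not the color of an earlier guess still unrefuted at that stage. On a presentation of a member of $F$ there are at most $k$ such earlier guesses, so only the colors $0,\ldots,k$ are used.

The color of an index may depend on the run, so we select one run for each index. For every $j$, run $M$ on $\pi(L_j)$. If $j$ is guessed in this run, first at stage $n$, and receives the color $\gamma\le k$, enumerate $(S_n,j)$ into $E^\gamma$. Let
$$F^\gamma=\{L\in F: L=L_j \text{ for some } (T,j)\in E^\gamma\}.$$
Then $E^\gamma$ is an enumerator for $F^\gamma$. Every $L\in F$ lies in some $F^\gamma$, since $M$ guesses an index $j$ of $L$ on $\pi(L)=\pi(L_j)$.

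Suppose that $L\in F^\gamma$, that $(T,i)\in E^\gamma$, and that $T\subseteq L\subsetneq L_i$. Choose $(T',j)\in E^\gamma$ with $L_j=L$. Then $j$ receives the color $\gamma$ in the run on $\pi(L)$. By Proposition 3, the initial segment of $\pi(L_i)$ on which $i$ received its color is also an initial segment of $\pi(L)$. So $i$ too receives the color $\gamma$ in the run on $\pi(L)$. But $i\ne j$, and neither index is ever refuted in that run. Whichever is first guessed later must receive a color different from that of the other. This contradiction shows that $E^\gamma[L]$ is empty. □

**Proposition 6.** If $F$ is a union of subfamilies $F^0,\ldots,F^k$, each with a conservative learner, then $F$ has a $k$-bounded proposer.

**Proof.** Let $M_\gamma$ be the conservative learner for $F^\gamma$. On a target outside $F^\gamma$ it may diverge or cease to be conservative. At stage $n$ we therefore simulate each $M_\gamma$ on $s_1,\ldots,s_n$ for only $n$ steps, and filter its outputs. Let $h_1,h_2,\ldots$ be the distinct guesses of $M_\gamma$, in order of first appearance. We propose $h_r$ as soon as the simulation has produced it and $h_1,\ldots,h_{r-1}$ are all refuted.

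Let $L\in F$ be the target. An index whose language contains $L$ is never refuted, so each $M_\gamma$ contributes at most one such index. Choose $\gamma$ with $L\in F^\gamma$. This $M_\gamma$ is conservative on the given presentation, so it produces $h_r$ only when $h_1,\ldots,h_{r-1}$ are refuted. Hence all its guesses are proposed, among them an index of $L$, and it contributes no proper superset of $L$. The other $k$ learners contribute at most one each. □

Together these give the main result.

**Theorem 3.** For every integer $k\ge0$, the family $F$ has a $k$-bounded learner if and only if $F$ is learnable and is the union of $k+1$ subfamilies that have conservative learners. If $F=H$, the non-empty subfamilies can be chosen to be indexed families, each conservatively learnable with guesses from its own indexing.

**Proof.** If $F$ has a $k$-bounded learner, apply Theorem 2, then Proposition 5, and then Theorem 2 with $k=0$ to each non-empty $F^\gamma$. The converse follows from Propositions 6 and 1.

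If $F=H$ and $F^\gamma$ is not empty, list $E^\gamma$ effectively as $(T_1,j_1),(T_2,j_2),\ldots$, with repetitions if necessary. Then $L_{j_1},L_{j_2},\ldots$ is an indexing of $F^\gamma$, and the pairs $(T_m,m)$ form a $0$-enumerator for it. □

## 5 Responsive $k$-Conservative Learning

A responsive learner must guess before an enumerator has offered it anything. If inconsistent guesses are allowed, this is an obstacle only when some string belongs to every available language.

**Theorem 4.** The family $F$ has a responsive $k$-bounded (equivalently, $k$-conservative) learner if and only if $F$ is learnable and has a $k$-enumerator $E$ such that either $\bigcap_j L_j=\emptyset$ or $E$ contains a pair $(\emptyset,j)$.

**Proof.** Let $M$ be such a learner. If the intersection is empty, Theorem 2 applies. Otherwise let $x$ belong to it, let $\sigma$ consist of $x$ alone, and let $j$ be the guess of $M$ on $\sigma$. By Proposition 4, $E_\sigma$ is a $k$-enumerator for $F_{\{x\}}=F$ that contains $(\{x\},j)$. Every target contains $x$, so adding $(\emptyset,j)$ changes none of the sets $E_\sigma[L]$.

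Conversely, take the proposer of Proposition 2 and add one proposal at the first stage. If $E$ contains a pair $(\emptyset,j)$, propose this $j$. Should $L_j$ properly contain the target $L$, it already belongs to $E[L]$. If instead the intersection is empty, search for a $j$ with $s_1\notin L_j$ and propose it. Either way we have a $k$-bounded proposer of type (b), and Proposition 1 applies. □

A learner that is also consistent can be forced to guess many times, since it must produce a new guess whenever all its earlier ones are refuted. At such a stage, however, none of its $k$ overgeneralizations has been used, and it can start afresh.

**Theorem 5.** The family $F$ has a consistent and responsive $k$-bounded (equivalently, $k$-conservative) learner if and only if $F$ is learnable and the following holds. From every non-empty finite $S$ with $F_S\ne\emptyset$, one can compute an index $f(S)$ and a program for a $k$-enumerator $E_S$ for $F_S$ that contains $(S,f(S))$.

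**Proof.** Given such a learner, let $\sigma$ list $S$ in order and let $f(S)$ be the guess at the end of $\sigma$. Proposition 4 supplies $E_S$.

For the converse, by Proposition 1 it is enough to construct a $k$-bounded proposer of type (a). After reading $s_1$, the proposer fixes $E^*=E_{\{s_1\}}$. It also keeps a *current* enumerator. Call stage $n$ a *restart* if all proposals from earlier stages are refuted at stage $n$. In particular, stage 1 is a restart. At a restart, if $E^*$ offers some index, then $E^*$ becomes current. If it does not, then $E_{S_n}$ becomes current and $f(S_n)$ is proposed. Every stage, restart or not, ends by proposing all indices offered by the current enumerator.

Each restart produces an unrefuted proposal, so the condition for type (a) holds. Let $L\in F$ be the target. At all large stages $E^*$ offers an index of $L$. A restart at such a stage proposes this index, and no restart can follow. Hence there is a last restart, say at stage $m$.

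Let $E$ be the enumerator that is current from stage $m$ on. It is a $k$-enumerator for a subfamily containing $L$, so it eventually offers an index of $L$. Proposals made before stage $m$ are refuted and do not contain $L$. Every proper superset of $L$ proposed from stage $m$ on belongs to $E[L]$. For offered indices this is Proposition 2. If $f(S_m)$ was proposed at the restart, it holds for that index because $(S_m,f(S_m))\in E$. So the proposer is $k$-bounded. □

It follows that the two constraints together cost at most one overgeneralization.

**Proposition 7.** If $F$ has a $k$-bounded learner, then it has a consistent and responsive $(k+1)$-bounded learner.

**Proof.** Let $E$ be a $k$-enumerator for $F$, and let $f(S)$ be the least $j$ with $S\subseteq L_j$. Then $E\cup\{(S,f(S))\}$ is a $(k+1)$-enumerator for $F_S$. Apply Theorem 5. □

For $k=0$ we can isolate what each constraint adds to conservativeness. A *least upper bound function*, in the sense of Kapur and Bilardi, assigns to each non-empty finite $S$ with $F_S\ne\emptyset$ an index of a language of which $S$ is a tell-tale subset.

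**Corollary 2.** Let $F=H$ have a conservative learner. It has a responsive conservative learner if and only if its intersection is empty or it has a language that is minimal under inclusion. It has a consistent and responsive conservative learner if and only if it has a computable least upper bound function.

**Proof.** A pair $(T,j)$ can occur in a $0$-enumerator for $F_T$ only if $T$ is a tell-tale subset of $L_j$. In that case it can be added to any $0$-enumerator for $F$. The empty set is a tell-tale subset of $L_j$ exactly when $L_j$ is minimal. Now apply Theorems 4 and 5. □

## 6 Relation between Variants of $k$-Conservative Learning

Let $\mathcal A_k,\mathcal B_k,\mathcal C_k,\mathcal D_k$ be the classes of indexed families $F=H$ that have a $k$-bounded learner of type (a), (b), (c), (d), respectively. We separate them with one construction. It iterates the idea of Angluin (1980) of waiting for a guess and then adding a smaller language to the family. The roles of the two special strings below are borrowed from the examples in Theorem 3 of Kapur & Bilardi (1989).

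Identify $\Sigma^*$ effectively with $\{\#,*\}\cup(\mathbb N\times\mathbb N)$, where $\mathbb N=\{0,1,\ldots\}$. *Column* $c$ is $\{c\}\times\mathbb N$, and its *marker* is $m_c=(c,0)$. An *opponent* is a pair of programs, intended as a guessing algorithm and a membership test for its guesses. Assign opponents to columns computably, so that each opponent has infinitely many columns.

Let $d:\mathbb N\to\mathbb N$ be computable, and let $Z$ be $\emptyset$ or $\{\#\}$. For each $c$, put
$$K_{c,0}=Z\cup\{(c',x):c'\ge c,\ x\in\mathbb N\}.$$
Let $\sigma_{c,0}$ be the sequence whose only term is $\#$ if $Z=\{\#\}$, and $m_c$ otherwise.

Suppose that $K_{c,t}$ and $\sigma_{c,t}$ are defined and $t<d(c)$. *Round $t$* searches, by dovetailing, for a finite sequence $\sigma$ and a string $y$ such that:

(i) $\sigma$ extends or equals $\sigma_{c,t}$, and its terms lie in $K_{c,t}$;

(ii) $y$ lies in $K_{c,t}$ and in column $c$, differs from $m_c$, and does not occur in $\sigma$;

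(iii) while reading $\sigma$, the opponent of column $c$ makes a guess whose membership test accepts $y$, rejects $y_{c,1},\ldots,y_{c,t}$, and rejects $m_{c-1}$ if $c>0$.

If the search succeeds, put $\sigma_{c,t+1}=\sigma$, $y_{c,t+1}=y$, and $K_{c,t+1}=K_{c,t}-\{y\}$. The terms of $\sigma_{c,t+1}$ then lie in $K_{c,t+1}$.

Let $G(d,Z)$ consist of all the $K_{c,t}$ that are ever defined. Listing them as they are defined makes it an indexed family. Its languages decrease strictly as $(c,t)$ increases lexicographically. We write $G(k,Z)$ when $d$ has the constant value $k$.

**Proposition 8.** Every $G(d,Z)$ is learnable. Moreover, $G(k,Z)\in\mathcal C_k$ and $G(k,\emptyset)\in\mathcal A_k$.

**Proof.** For $K_{c,t}$, enumerate $m_c$, and also $y_{c,t+1}$ if it is ever defined. Languages $K_{c',u}$ with $c'>c$ omit the first string, and languages $K_{c,u}$ with $u>t$ omit the second. So this is a tell-tale subset, and Theorem 1 applies.

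Let $d$ be the constant $k$, and let $E$ attach $\{m_c\}$ to the index of each $K_{c,t}$. Then $E[K_{c,u}]=\{K_{c,t}:t<u\}$, which has at most $k$ members. Theorem 2 gives $G(k,Z)\in\mathcal C_k$.

Finally let $Z=\emptyset$. Given $S$, let $c$ be the least column that meets $S$, and let $f(S)$ be the index of $K_{c,0}$. If $L$ is in the family and $S\subseteq L\subsetneq K_{c,0}$, then $L=K_{c,u}$ with $u>0$, and $K_{c,0}$ already belongs to $E[L]$. So $E\cup\{(S,f(S))\}$ is a $k$-enumerator, and Theorem 5 applies. □

**Proposition 9.** Let $M$ learn $G(d,Z)$ using any indexed family of guesses. Suppose that on presentations of members of $G(d,Z)$ it guesses only members of $G(d,Z)$. Let $c$ be a column assigned to $M$ and its membership test. Then $K_{c,d(c)}$ is defined, and while reading $\sigma_{c,d(c)}$ the learner guesses every $K_{c,t}$ with $t<d(c)$.

**Proof.** Suppose that $K_{c,t}$ is defined and $t<d(c)$. Extend $\sigma_{c,t}$ to a presentation of $K_{c,t}$. The learner guesses $K_{c,t}$ within some initial segment $\sigma$, which we may take to extend $\sigma_{c,t}$. Infinitely many $y$ satisfy (ii), and each of them satisfies (iii). So round $t$ succeeds.

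The guess actually found by the search names a member of $G(d,Z)$, and (iii) determines which one. Every $K_{c',u}$ with $c'<c$ contains $m_{c-1}$. Every $K_{c,u}$ with $u<t$ contains $y_{c,t}$. Every $K_{c,u}$ with $u>t$, and every $K_{c',u}$ with $c'>c$, omits $y_{c,t+1}$. Hence the guess is $K_{c,t}$. The proposition follows by induction on $t$, since each $\sigma_{c,t+1}$ is an initial segment of $\sigma_{c,d(c)}$. □

**Theorem 6.** The classes form the chain
$$\mathcal A_0\subsetneq\mathcal B_0\subsetneq\mathcal C_0=\mathcal D_0\subsetneq\mathcal A_1\subsetneq\mathcal B_1\subsetneq\mathcal C_1=\mathcal D_1\subsetneq\mathcal A_2\subsetneq\cdots,$$
and some learnable indexed family belongs to none of them. Each separation has a witness that stays outside the smaller class under every reindexing.

**Proof.** The inclusions $\mathcal A_k\subseteq\mathcal B_k\subseteq\mathcal D_k$ hold by definition. Theorem 2 gives $\mathcal C_k=\mathcal D_k$, and Proposition 7 gives $\mathcal D_k\subseteq\mathcal A_{k+1}$.

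By Proposition 9, a learner for any indexing of $G(d,Z)$ makes at least $d(c)$ overgeneralizations on each presentation of $K_{c,d(c)}$ that begins with $\sigma_{c,d(c)}$, whenever $c$ is one of its columns. With Proposition 8, this puts $G(k+1,\emptyset)$ in $\mathcal A_{k+1}-\mathcal D_k$. Taking $d(c)=c$ gives a learnable family that is in no $\mathcal D_k$.

The family $G(k,\{\#\})$ belongs to $\mathcal C_k$. A responsive learner for it must guess some $K_{c_0,t}$ when the first input is $\#$. Choose one of its columns $c>c_0$. The sequence $\sigma_{c,k}$ begins with $\#$, so on it the learner guesses $K_{c_0,t}$ as well as $K_{c,0},\ldots,K_{c,k-1}$. These are $k+1$ proper supersets of $K_{c,k}$. Thus the family is not in $\mathcal B_k$.

Now add to $G(k,\{\#\})$ the language $\{*\}$, which is disjoint from all its members. Attaching $\{*\}$ to itself extends both the tell-tale subsets and the $k$-enumerator of Proposition 8. The enlarged family has empty intersection, so it is in $\mathcal B_k$ by Theorem 4. A consistent learner never guesses $\{*\}$ on a presentation of another member. Hence the argument of the preceding paragraph applies to every consistent and responsive learner, and the enlarged family is not in $\mathcal A_k$. □

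These witnesses contain long chains of languages. The number of overgeneralizations required, however, is not bounded in terms of the length of chains.

**Proposition 10.** Some learnable indexed family has no chain $L\subsetneq L'\subsetneq L''$ and yet, however it is indexed, belongs to no $\mathcal D_k$.

**Proof.** Run the construction with $d(c)=c$ and $Z=\emptyset$, but start from $K_{c,0}=\{(c,x):x\text{ even}\}$. For each $K_{c,t}$ that is defined, put into the family a language $K'_{c,t}$ as follows. If round $t$ of column $c$ succeeds after exactly $n$ steps, then $K'_{c,t}=K_{c,t}\cup\{(c,2\langle t,n\rangle+1)\}$, where $\langle\cdot,\cdot\rangle$ is a computable pairing bijection. If the round is not run or never succeeds, then $K'_{c,t}=K_{c,t}$. Membership is uniformly decidable.

Each added string belongs to only one language, and languages from different columns are disjoint. So only the last language of a column can be properly contained in another, and there is no chain of three. Enumerating $y_{c,t+1}$ if it is defined, and nothing otherwise, gives a tell-tale subset of $K'_{c,t}$. Hence the family is learnable.

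Let $c$ be a column of a learner for some indexing of this family. Each round $t<c$ succeeds, for otherwise $K_{c,t}$ itself would be in the family and the first paragraph of the proof of Proposition 9 would apply. The guess found in round $t$ contains $y_{c,t+1}$ and omits $y_{c,1},\ldots,y_{c,t}$, so it is $K'_{c,t}$. The learner therefore makes $c$ overgeneralizations on a presentation of $K'_{c,c}=K_{c,c}$, and $c$ can be taken arbitrarily large. □

## 7 Learning with Finite Languages as Additional Guesses

The lower bounds of Section 6 use the fact that every guess is a member of the family. We now allow a guess to be cut down to a finite language if it proves to have been premature. This device is known from the study of related constraints (Lange, Zeugmann & Kapur, 1996; Kötzing & Palenta, 2016). In particular, Kötzing and Palenta show that a learner need never retreat from a guess to an *infinite* proper subset of it. The point of the next theorem is the bound for finite targets. It is obtained by not trying a second doubtful guess until the first has been refuted.

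**Theorem 7.** Let $F=L_1,L_2,\ldots$ be a learnable indexed family. There is an indexed family $H$, consisting of the languages of $F$ and the non-empty finite languages, with guesses from which $F$ has a consistent and responsive $1$-bounded learner. This learner does not overgeneralize on infinite targets.

**Proof.** Let $T_j$ be the tell-tale subset of $L_j$ given by Theorem 1, and let $T_j^n$ be the part enumerated in $n$ steps. For a non-empty finite $S\subseteq L_j$, define
$$L_{j,S}=S\cup\{w_m\in L_j: T_j^m\subseteq S\}.$$
These languages are uniformly decidable. If $T_j\subseteq S$, then $L_{j,S}=L_j$. Otherwise $L_{j,S}$ is finite. Let $H$ have one index for each pair $(j,S)$ and one further index for each non-empty finite set.

The learner keeps at most one pair $(j,S)$, its *trial*. Initially it has none. Stage $n$ is as follows.

1. If there is a trial $(j,S)$ and $S_n\not\subseteq L_{j,S}$, discard it.
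2. If there is now no trial, look for the least $j\le n$ with $T_j^n\subseteq S_n\subseteq L_j$. If there is one, start the trial $(j,S_n)$.
3. If there is a trial $(j,S)$ and $T_j^n\subseteq S$, guess $L_{j,S}$. Otherwise guess the finite language $S_n$.

This algorithm is consistent and responsive. Let $L\in F$ be the target. A guess $S_n$ is never an overgeneralization. A trial whose language contains $L$ is never discarded, so there is at most one such trial, and hence at most one overgeneralization. If that trial has $T_j\subseteq S$, then $T_j\subseteq L\subseteq L_j$, and so $L_{j,S}=L_j=L$. An overgeneralization must therefore be finite, and can occur only if $L$ is finite.

Some trial is never discarded. Suppose otherwise, and let $L_z=L$. For all large $n$ the index $z$ passes the test in step 2, so trials with $j\le z$ are started at arbitrarily late stages. For large $n$ and every $j\le z$, we have $T_j^n=T_j$, and $S_n\subseteq L_j$ holds only if $L\subseteq L_j$. A trial started at such a stage has $L_{j,S_n}=L_j\supseteq L$ and is never discarded, a contradiction.

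Let $(j,S)$ be the permanent trial, so that $L\subseteq L_{j,S}$. If $T_j\subseteq S$, then $L_{j,S}=L$ is guessed at every stage from the start of the trial. If not, then $L$ is finite, and for all large $n$ we have $T_j^n\not\subseteq S$ and the guess is $S_n=L$. In both cases the learner converges to one index of $L$. □

The bound in Theorem 7 cannot be lowered. There is a learnable indexed family that has no conservative learner with guesses from any indexed family containing it (Lange & Zeugmann, 1993; see also Zeugmann & Lange, 1995). By Theorem 2, it has no $0$-bounded learner with such guesses either.

## References

ANGLUIN, D. (1980) Inductive inference of formal languages from positive data. *Information and Control*, 45, 117-135.

BERGER, J., BÖTHER, M., DOSKOČ, V., GADEA HARDER, J., KLODT, N., KÖTZING, T., LÖTZSCH, W., PETERS, J., SCHILLER, L., SEIFERT, L., WELLS, A. & WIETHEGER, S. (2020) Maps for learning indexable classes. arXiv:2010.09460.

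CARLUCCI, L., JAIN, S., KINBER, E. & STEPHAN, F. (2006) Variations on U-shaped learning. *Information and Computation*, 204, 1264-1294.

CHARIKAR, M., PABBARAJU, C. & TEWARI, A. (2025) A characterization of list language identification in the limit. arXiv:2511.04103.

DE JONGH, D. & KANAZAWA, M. (1996) Angluin's theorem for indexed families of r.e. sets and applications. *Proceedings of the Ninth Conference on Computational Learning Theory*.

GOLD, E. M. (1967) Language identification in the limit. *Information and Control*, 10, 447-474.

KAPUR, S. & BILARDI, G. (1989) Inductive inference without overgeneralization from positive examples. Technical Report 89-1057, Department of Computer Science, Cornell University.

KAPUR, S. & BILARDI, G. (1995) Language learning without overgeneralization. *Theoretical Computer Science*, 141, 151-162.

KÖTZING, T. & PALENTA, R. (2016) A map of update constraints in inductive inference. *Theoretical Computer Science*, 650, 4-24. arXiv:1404.7527.

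LANGE, S. & ZEUGMANN, T. (1993) Language learning in dependence on the space of hypotheses. *Proceedings of the Sixth Conference on Computational Learning Theory*.

LANGE, S., ZEUGMANN, T. & KAPUR, S. (1996) Monotonic and dual monotonic language learning. *Theoretical Computer Science*, 155, 365-410.

MEHROTRA, A., SABERI, A., VELEGKAS, G. & YI, C. (2026) Non-uniform language identification in the limit. arXiv:2612.23785.

MEYER, L. (1997) Probabilistic language learning under monotonicity constraints. *Theoretical Computer Science*, 185, 81-128.

ZEUGMANN, T. & LANGE, S. (1995) A guided tour across the boundaries of learning recursive languages. In *Algorithmic Learning for Knowledge-Based Systems*, Lecture Notes in Artificial Intelligence 961, Springer-Verlag.

ZEUGMANN, T., LANGE, S. & KAPUR, S. (1995) Characterizations of monotonic and dual monotonic language learning. *Information and Computation*, 120, 155-173.
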